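# A Completeness Theorem for Causal Effect Identification under Partial-Observability over Finite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that record different variables can jointly determine a causal effect that none of them determines alone. The known graphical algorithms for this problem miss some identifiable effects, and so does sequential application of do-calculus. We prove a completeness theorem for every causal graph with unobserved confounders and every collection of marginal observational and experimental distributions, where variables have finite state spaces of arbitrary size. An effect is identifiable if and only if the factors identified by the individual studies still determine it when the underlying probability tables are replaced by arbitrary complex arrays. Consequently, the equations of do-calculus suffice for identification once they may be combined algebraically. For each choice of state spaces, every identifiable effect has a formula that uses only arithmetic operations and tests for zero. We give an algorithm, exponential in the size of the tables, that computes every identifiable effect from positive input distributions. The theorem fails when a conditional distribution is allowed as an input: an identifiable effect can then be inexpressible by radicals.

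## 1. Introduction

Causal knowledge is often assembled from several studies, each run for its own purpose. Identification theory asks when such studies determine the effect of a new intervention, and how to compute it (Pearl, 2000). When every study records every modeled variable, the two questions have a common answer: each identifiable effect has a formula that can be derived by do-calculus (Shpitser & Pearl, 2006; Huang & Valtorta, 2006; Lee et al., 2019; Kivva et al., 2022).

Much less is known when the studies record different variables. Lee & Bareinboim (2020) formalized this problem as identifiability under *partial-observability*. Their algorithm, GID-PO, extracts factors from each study and looks for disjoint ones that cover the query. They conjectured that it is complete. Lee & Shpitser (2020) proved completeness for ancestral marginals, and Tikka et al. (2021) developed a sound search over do-calculus derivations. Kivva et al. (2026) then found an identifiable quantity that no sequence of do-calculus steps yields, and that is not an everywhere-defined rational function of the inputs. Citing the Abel–Ruffini theorem, they noted that a uniquely determined quantity need not have a convenient expression.

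For given finite tables, one can resort to real quantifier elimination or polynomial optimization (Geiger & Meek, 1999; Duarte et al., 2024). These methods parametrize the unobserved confounders and work with inequalities and roots of polynomials. They leave open whether identification ever needs these ingredients, and whether the factors extracted by GID-PO contain all the relevant information.

As an illustration, suppose that a drug $X$ acts on an outcome $Y$ through a marker $M$. Two confounded habits $A$ and $B$ influence $M$ and a second marker $L$:

$$X\to M\to Y\leftarrow L,\qquad M\leftarrow A\leftrightarrow B\to L .$$

Four experiments are available. For fixed $x$ and $y$, write them as matrices

$$E_1[a,l]=P_{x,a,l}(y),\quad E_2[l,m]=P_x(m,l),\quad E_3[m,b]=P_{m,b}(y),\quad E_4[a,b]=P_{x,a,b}(y).$$

GID-PO fails on this input. Nevertheless, with $\dagger$ denoting the Moore–Penrose inverse,

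$$P_x(y)=\operatorname{tr}\big(E_4^{\dagger}E_1E_2E_3\big).\tag{1}$$

This expression uses the same mechanisms several times. It also contains a case distinction, since the arithmetic needed for $E_4^\dagger$ depends on the rank of $E_4$.

Our aim is to show that these two features, repetition and case distinction, account for all remaining identifiable effects. Throughout, variables have finite state spaces of arbitrary size. The contributions are as follows.

(i) We give a necessary and sufficient condition for identifiability, for arbitrary graphs and studies. It involves only the factors extracted by GID-PO, treated as polynomials in unconstrained complex unknowns.

(ii) We deduce that the equations of do-calculus are complete, and that for each choice of state spaces every identifiable effect is a piecewise rational function of the inputs.

(iii) We give a sound algorithm, based on Gaussian elimination, that computes every identifiable effect from positive input tables in exponentially many arithmetic operations.

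(iv) We extend the results to conditional effects and transportability, and show that they fail for conditional inputs.

Following Lee & Bareinboim (2020), we picture the query as a jigsaw puzzle. Each study supplies *chunks*, which are groups of joined *pieces* (Sec. 3). We show that the chunks carry everything needed for identification (Sec. 4.1). They may have to be used on several copies of the puzzle at once, and this leads to the algorithm (Sec. 4.2). Proofs are in the Appendix.

## 2. Preliminaries

Uppercase letters denote variables, lowercase letters their values, and bold letters sets. The state space of $V$ is $\mathfrak X_V$. A structural causal model (SCM) induces an acyclic causal graph $\mathcal G$ over $\mathbf V$, with bidirected edges for unobserved confounders (Pearl, 2000). The variables in $\mathbf V$ have finite state spaces, and the unobserved variables are unrestricted.

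We write $\mathcal G[\mathbf S]$ for an induced subgraph and $Pa(\mathbf S)$ for $\mathbf S$ together with its parents. The *c-components* of a graph are its connected components under bidirected edges.

An *instance* consists of $\mathcal G$, a query $P_{\mathbf x}(\mathbf y)$, and available distributions $\mathbb P=\{P_{\mathbf Z_i}(\mathbf V_i)\}_{i=1}^m$. Here $\mathbf X\cap\mathbf Y=\emptyset$, $\mathbf Y\neq\emptyset$, and $\mathbf Z_i\cap\mathbf V_i=\emptyset$. Study $i$ gives the distribution of $\mathbf V_i$ under every intervention on $\mathbf Z_i$.

**Definition 1** (Identifiability; Lee & Bareinboim, 2020)**.** An SCM is *admissible* if it induces $\mathcal G$ and every $P_{\mathbf Z_i}(\mathbf V\setminus\mathbf Z_i)$ is positive. The query is *identifiable* if, for every choice of finite state spaces, any two admissible SCMs that agree on $\mathbb P$ agree on $P_{\mathbf x}(\mathbf y)$ for all $\mathbf x,\mathbf y$.

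**The Equations of Do-Calculus** For $\mathbf S\subseteq\mathbf V$, let $Q[\mathbf S]=P_{\mathbf v\setminus\mathbf s}(\mathbf s)$. The following equations hold in every SCM (Tian & Pearl, 2003). They are consequences of do-calculus and the rules of probability (Huang & Valtorta, 2006).

- **(E1)** $Q[\emptyset]=1$, and $Q[\mathbf S]$ depends only on the values of $Pa(\mathbf S)$.
- **(E2)** $\sum_w Q[\mathbf S]=Q[\mathbf S\setminus\{W\}]$ if $W\in\mathbf S$ has no child in $\mathbf S$.
- **(E3)** $Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]\,Q[\mathbf S']$ if $\mathbf S$ and $\mathbf S'$ are disjoint and no bidirected edge joins them.

A *formal model* is any family of complex-valued tables $Q[\mathbf S]$ satisfying (E1)–(E3). In it, $P_{\mathbf z}(\mathbf w)$ means the sum of $Q[\mathbf V\setminus\mathbf Z]$ over the variables outside $\mathbf Z\cup\mathbf W$. Every SCM gives a formal model. A formal model need not be nonnegative, and need not arise from any distribution of confounders.

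**Pieces and Formulas** Let $\mathbf Y^+$ consist of $\mathbf Y$ and its ancestors in $\mathcal G[\mathbf V\setminus\mathbf X]$. The *pieces* $\mathbf S_1,\dots,\mathbf S_\ell$ are the c-components of $\mathcal G[\mathbf Y^+]$. By (E2) and (E3), every formal model satisfies

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^+\setminus\mathbf y}\ \prod_{j=1}^{\ell}Q[\mathbf S_j].\tag{2}$$

For fixed state spaces, an *arithmetic formula* is a finite expression built from entries of $\mathbb P$ and rational constants by $+,-,\times,/$, with the convention $a/0=0$. Since $a/a$ tests whether $a$ is zero, these are the piecewise rational functions whose cases are separated by tests for zero.

## 3. Chunks of a Single Partially-Observed Distribution

We first describe the contribution of one study. Let $\mathbf H_i=\mathbf V\setminus(\mathbf Z_i\cup\mathbf V_i)$ be the variables *hidden* in study $i$. A *link* of the study is a bidirected edge, or a directed edge whose tail is hidden. The *blocks* of the study are the connected components of $\mathcal G[\mathbf Y^+]$ under its links. Each block is a union of pieces.

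**Definition 2** (Hedge and Chunk)**.** A block $\mathbf C$ of study $i$ is *viable* if $\mathbf C\cap\mathbf Z_i=\emptyset$ and $\mathbf C\cap\mathbf H_i\cap\mathbf Y=\emptyset$. A *hedge* for a viable block $\mathbf C$ is a set $\mathbf F$ with $\mathbf C\subsetneq\mathbf F\subseteq\mathbf V\setminus\mathbf Z_i$ such that

- $\mathcal G[\mathbf F]$ is connected under the links of study $i$, and
- every member of $\mathbf F\setminus\mathbf C$ has a child in $\mathbf F$.

A *chunk* of study $i$ is a viable block with no hedge.

Chunks are the identified minimum viable embedding factors of Lee & Bareinboim (2020), described here directly in $\mathcal G$. The next lemma adapts the usual c-component argument to formal models.

**Lemma 1** (Extraction)**.** *The chunks can be found in time polynomial in the size of the instance. A chunk $\mathbf C$ of study $i$ contains all of its hidden parents. In every formal model with $P_{\mathbf Z_i}(\mathbf V_i)>0$, the table*

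$$\sum_{\mathbf c\cap\mathbf h_i}\ \prod_{\mathbf S_j\subseteq\mathbf C}Q[\mathbf S_j]$$

*is obtained from $P_{\mathbf Z_i}(\mathbf V_i)$ by a fixed sequence of sums, products and ratios of positive quantities.*

In the example of Sec. 1, the pieces are $\{M\}$, $\{Y\}$, $\{L\}$ and $\{A,B\}$. Their tables are

$$T_1[a,m]=P_{x,a}(m),\quad T_2[m,l]=P_{m,l}(y),\quad T_3[l,b]=P_b(l),\quad T_4[b,a]=P(a,b).$$

Each experiment has exactly one chunk:

$$E_1=T_1T_2,\qquad E_2=T_3T_4T_1,\qquad E_3=T_2T_3,\qquad E_4=T_1T_2T_3 .$$

No disjoint chunks cover all four pieces. However, $E_1E_2E_3=E_4T_4E_4$ and $E_4E_4^\dagger E_4=E_4$. Hence the right side of Eq. (1) is $\operatorname{tr}(E_4T_4)=P_x(y)$.

## 4. Completeness with Multiple Partially-Observed Distributions

We now combine the studies. To do so, we keep the layout of the puzzle and drop all constraints on its tables.

**Definition 3** (Filling)**.** Fix finite state spaces and values $\mathbf x,\mathbf y$. A *filling* $T=(T_1,\dots,T_\ell)$ assigns to each piece an arbitrary array $T_j:\mathfrak X_{Pa(\mathbf S_j)}\to\mathbb C$. Its *total* and its *chunk tables* are

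$$\Gamma(T)=\sum_{\mathbf y^+\setminus\mathbf y}\ \prod_{j}T_j,\qquad K_{i,\mathbf C}(T)=\sum_{\mathbf c\cap\mathbf h_i}\ \prod_{\mathbf S_j\subseteq\mathbf C}T_j ,$$

where $\mathbf C$ ranges over the chunks of study $i$.

Let $n$ be the number of entries in a filling, and list the entries of all chunk tables as $K_\alpha(T)$. Then $\Gamma$ and the $K_\alpha$ are polynomials in $n$ unknowns with integer coefficients.

### 4.1. Characterization of Identifiability

#### 4.1.1. Realization of Fillings

If the chunk tables determine the total of every filling, Lemma 1 shows that the query is identifiable. The converse faces two obstacles. Fillings are complex and unnormalized, so they are not causal mechanisms. A study also reveals more than its chunks, including information about blocks that have hedges. The following lemma removes both obstacles and is the main technical step.

**Lemma 2** (Realization)**.** *Suppose that two fillings have the same chunk tables and different totals. Then there are two SCMs that induce $\mathcal G$, have finite state spaces and positive conditional probabilities, agree on $\mathbb P$, and disagree on the query. The state space of each $V$ is the product of $\mathfrak X_V$ with a set that depends only on the instance.*

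The construction places a random phase on each edge of $\mathcal G[\mathbf Y^+]$. Averaging the phases makes real mechanisms multiply like complex numbers, and it makes a study see each block either in full or not at all. For each hedge, a parity *mask* then erases the block from that study while keeping it visible to the query.

The masks develop the parity constructions of Shpitser & Pearl (2006) and Lee et al. (2019). Perturbations of a uniform model were also used by Evans (2018).

#### 4.1.2. Certificates

We next describe proofs that the chunks determine the total. For two fillings $T$ and $T'$, the *degree in piece $j$* of a monomial counts its factors from $T_j$ and $T'_j$ together.

**Definition 4** (Certificate)**.** A *certificate of order* $k\ge1$ is a polynomial identity with rational coefficients,

$$\big(\Gamma(T)-\Gamma(T')\big)^k=\sum_\alpha p_\alpha(T,T')\,\big(K_\alpha(T)-K_\alpha(T')\big),\tag{3}$$

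in which every summand has degree exactly $k$ in every piece.

Each monomial in Eq. (3) uses $k$ copies of every piece, and each summand exchanges one chunk between the two fillings. An exact cover gives a certificate of order one, by exchanging its chunks in turn. The identification argument of Kivva et al. (2026) is also of order one, and related reasoning occurs for path queries in databases (Kwiecień et al., 2022). No fixed order suffices in general.

**Proposition 1** (Several Copies Are Needed)**.** *In the example of Sec. 1, if $A,B,M,L$ have $d$ states each, every certificate has order greater than $d$.*

We can now state the main result.

**Theorem 1** (Characterization)**.** *For every instance, the following are equivalent. Conditions (b)–(d) are required for all finite state spaces and all values $\mathbf x,\mathbf y$.*

*(a) The query is identifiable.*

*(b) Any two fillings with the same chunk tables have the same total.*

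*(c) There is a certificate of order at most $k^*=\max(3,\ell)^{2n}$.*

*(d) There is an arithmetic formula that equals $P_{\mathbf x}(\mathbf y)$ in every formal model whose available distributions are positive.*

Thus the extraction phase of GID-PO loses nothing that matters for identifiability. Its incompleteness is due entirely to the requirement of an exact cover.

**Corollary 1** (Completeness of the Equations)**.** *The query is identifiable if and only if, for all finite state spaces, any two complex solutions of (E1)–(E3) with the same positive available distributions give it the same value.*

This is consistent with Kivva et al. (2026), whose derivations rewrite a single expression step by step. Corollary 1 shows that no causal axiom is missing from do-calculus for this problem. In particular, the inequality constraints implied by unobserved confounders never make an additional query identifiable.

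**Corollary 2.** *Let the query be identifiable, and fix finite state spaces. Consider all SCMs that induce $\mathcal G$ and have positive available distributions, allowing zeros in their full joint distributions. Over these SCMs, the effect is a continuous function of $\mathbb P$, and its value lies in the field generated by the entries of $\mathbb P$. In particular, rational inputs give a rational effect.*

### 4.2. Algorithm for Assembling Chunks

The first phase of Algorithm 1 extracts the chunks. The second looks for univariate equations that the total must satisfy, using at most $k$ copies of each piece. Its only unknowns are the coefficients of a linear system.

**Algorithm 1** ASSEMBLE

1. **Input:** $\mathcal G$, values $\mathbf x,\mathbf y$, and positive tables $\mathbb P$.
2. Find the chunks, and compute the value $\kappa_\alpha$ of each chunk entry by Lemma 1.
3. **for** $k=1,\dots,k^*$ **do**
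4. &emsp;Let $\mathcal L_k$ be the span of the polynomials $\mu(T)\,(K_\alpha(T)-\kappa_\alpha)$, where $\mu$ is a monomial and $\mu K_\alpha$ has degree at most $k$ in each piece.
5. &emsp;Compute a basis of $\mathcal W_k=\{p(t):\deg p\le k,\ p(\Gamma(T))\in\mathcal L_k\}$ by Gaussian elimination.
6. &emsp;**if** $\mathcal W_k\ne\{0\}$ and the monic greatest common divisor of the basis is $(t-q)^j$ with $j\ge1$, **return** $q$.
7. **return** FAIL.

Line 6 requires no root finding. The only candidate for $q$ is $-1/j$ times the coefficient of $t^{j-1}$.

**Theorem 2** (Soundness and Completeness)**.** *Let the input tables be finite, positive, and generated by a formal model, for example by an SCM. If ASSEMBLE returns $q$, then $P_{\mathbf x}(\mathbf y)=q$ in every formal model with these tables. If it returns FAIL, the query is not identifiable. The number of arithmetic operations and tests for zero is at most $2^{\mathrm{poly}(n)}$ times a polynomial in the input size.*

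## 5. Discussions: Complexity, Conditional Effects, Transportability, and Conditional Inputs

**On Complexity** The formula in Theorem 1 depends on the state spaces and may be very large. We do not claim one formula for all sizes. Nor does ASSEMBLE decide identifiability, since it can succeed on particular tables for a query that is not identifiable in general.

Theorem 1 does limit the difficulty of checking a value. Fix an identifiable instance, and take as input positive rational tables generated by an SCM, together with a rational number $q$. The effect equals $q$ exactly when the system $\{K_\alpha=\kappa_\alpha,\ \Gamma=q\}$ has a complex solution. It differs from $q$ exactly when $\{K_\alpha=\kappa_\alpha,\ z(\Gamma-q)=1\}$ has one. Under the generalized Riemann hypothesis, complex solvability is in AM (Koiran, 1996). Under that hypothesis, this promise problem is therefore in both AM and coAM.

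**Generalization to Conditional Effects and Transportability** Lee & Bareinboim (2020) proposed both extensions, and the completeness theorem covers them.

For a query $P_{\mathbf x}(\mathbf y\mid\mathbf w)$, take the subgraph of $\mathcal G[\mathbf V\setminus\mathbf X]$ on $\mathbf Y\cup\mathbf W$ and its ancestors. Delete the directed edges leaving $\mathbf W$, and let $\mathbf D$ be the union of the connected components that meet $\mathbf Y$. Put $\mathbf W_0=\mathbf W\cap\mathbf D$ and $\mathbf W_1=\mathbf W\setminus\mathbf D$.

**Proposition 2** (Conditional Effects)**.** *Over finite state spaces, $P_{\mathbf x}(\mathbf y\mid\mathbf w)$ is identifiable among admissible SCMs with $P_{\mathbf x}(\mathbf w)>0$ if and only if $P_{\mathbf x,\mathbf w_1}(\mathbf y,\mathbf w_0)$ is identifiable. The former is obtained by normalizing the latter over $\mathbf y$.*

For transportability, let study $i$ come from a domain whose mechanisms may differ from those of the target on a known set $\boldsymbol\Delta_i$ (Bareinboim & Pearl, 2014).

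**Proposition 3** (Transportability)**.** *Call a block of study $i$ viable only if it also avoids $\boldsymbol\Delta_i$. Then, over finite state spaces, transportability is equivalent to (b), to (c), and to the existence of an arithmetic formula valid for all admissible source and target SCMs.*

**On Conditional Inputs** Rationality does not follow from uniqueness alone. It is special to marginal inputs, and a single conditional input can destroy it.

**Proposition 4** (An Abel–Ruffini Obstruction)**.** *In the graph $S\leftarrow X\to Y\to S'$, the effect $P_x(y)$ is identifiable from $P(X)$, $P(Y)$ and $P(X,Y\mid S,S')$ among positive models, for all finite state spaces. There is a positive model in which all input entries are rational and the effect is not expressible by radicals over $\mathbb Q$.*

Identification in this example is matrix scaling (Sinkhorn, 1967), whose uniqueness depends on positivity.

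## 6. Conclusions

We characterized identifiability under partial-observability for variables with finite state spaces. The characterization rests on a construction that turns any two complex fillings of the puzzle into positive causal models. It shows that the chunks of the individual studies, the equations of do-calculus, and arithmetic with tests for zero suffice for every identifiable effect. The same conclusion about formulas holds for conditional effects and transportability, and it fails for conditional inputs. Our proofs do not address infinite state spaces.

## Appendix A. Proof of Lemma 1

Fix study $i$ and a viable block $\mathbf C$. Start with $\mathbf R=\mathbf V\setminus\mathbf Z_i$, and apply the following steps until neither changes $\mathbf R$.

1. Delete a member of $\mathbf R\setminus\mathbf C$ that has no child in $\mathbf R$.
2. Replace $\mathbf R$ by the component of $\mathcal G[\mathbf R]$ under links that contains $\mathbf C$.

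Neither step removes a member of a hedge, and the final set is either $\mathbf C$ or a hedge. So the procedure ends at $\mathbf C$ exactly when $\mathbf C$ is a chunk. This gives the polynomial-time test.

Call a set *closed* if it contains the hidden parents of its members. The initial set is closed and both steps preserve this property, so chunks are closed. For closed $\mathbf R$, put $Q_i[\mathbf R]=\sum_{\mathbf r\cap\mathbf h_i}Q[\mathbf R]$. Initially this is $P_{\mathbf Z_i}(\mathbf V_i)$. We show how to update it.

Suppose that $W$ has no child in $\mathbf R$. By (E2), $Q_i[\mathbf R\setminus\{W\}]$ equals $\sum_wQ_i[\mathbf R]$ if $W$ is recorded, and equals $Q_i[\mathbf R]$ if $W$ is hidden. This handles step 1.

For step 2, let $\mathbf R'$ be the retained component. List $\mathbf R$ in a topological order $W_1,W_2,\dots$, and let $\mathbf R_t=\{W_1,\dots,W_t\}$. Each $Q_i[\mathbf R_t]$ is computable and positive by the preceding paragraph. No link joins $\mathbf R'$ to $\mathbf R\setminus\mathbf R'$, so (E1) and (E3) give

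$$Q_i[\mathbf R_t]=Q_i[\mathbf R_t\cap\mathbf R']\;Q_i[\mathbf R_t\setminus\mathbf R'].$$

Both factors are nonzero, and hence the following product telescopes:

$$\prod_{t:\,W_t\in\mathbf R'}\frac{Q_i[\mathbf R_t]}{Q_i[\mathbf R_{t-1}]}=Q_i[\mathbf R'].$$

When the procedure reaches $\mathbf C$, (E3) shows that $Q_i[\mathbf C]$ is the required table. ∎

## Appendix B. Proof of Lemma 2

We construct an SCM $\mathcal M(T)$ from each of the two fillings.

### B.1. The Construction

Each bidirected edge has its own uniformly distributed confounder. Values of variables and confounders are tuples of coordinates. A coordinate *placed on* a directed edge is part of the value of its tail. A coordinate placed on a bidirected edge is part of its confounder. In both cases, the mechanisms of both endpoints can depend on it.

We specify the mechanism of $V$ by a density $f_V$ with respect to the uniform distribution on its state space. A positive $f_V$ with average one over the coordinates of $V$ defines a conditional distribution, which private noise can realize. An interventional probability is then a fixed constant times the uniform average of $\prod f_V$. The product is over the variables not intervened on, and the average is over the coordinates that are neither set nor recorded.

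**Payloads.** Each $V$ has a coordinate $\xi_V\in\mathfrak X_V$. We define complex functions $g_V$ for $V\in\mathbf Y^+$.

If $\mathbf S_j=\{V\}$, let $g_V=T_j(\xi_{Pa(\mathbf S_j)})$. Otherwise, place a *guess* in $\mathfrak X_{Pa(\mathbf S_j)}$ on each bidirected edge inside $\mathbf S_j$. For $V\in\mathbf S_j$, let $g_V$ be the indicator that the guesses at $V$ are all equal and agree with $\xi$ on $V$ and its parents. For one chosen member of $\mathbf S_j$, multiply this indicator by the value of $T_j$ at the common guess.

Since $\mathbf S_j$ is connected by bidirected edges, all checks pass only when every guess equals $\xi_{Pa(\mathbf S_j)}$. Therefore

$$\mathbb E_{\text{guesses}}\prod_{V\in\mathbf S_j}g_V=c_j\,T_j(\xi_{Pa(\mathbf S_j)}),\tag{4}$$

where $c_j>0$ does not depend on $T$.

**Phases.** Place a cube root of unity $\omega_e$ on each edge $e$ of $\mathcal G[\mathbf Y^+]$. Give each $Y\in\mathbf Y$ one further cube root of unity $\omega_Y$ as a coordinate of its own.

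Assign $\omega_e$ to one endpoint of $e$ and $\omega_e^{-1}$ to the other. Let $\phi_V$ be the product of the factors assigned to $V$, times $\omega_V$ if $V\in\mathbf Y$. Every $V\in\mathbf Y^+$ is an outcome or has a child in $\mathbf Y^+$. Thus $\phi_V$ contains a phase that is a coordinate of $V$.

**Masks.** For each study $i$ and each viable block $\mathbf C$ of that study that is not a chunk, fix a hedge $\mathbf F$ and a vertex $V_0\in\mathbf C$. Introduce new coordinates with values $\pm1$:

- a *tree sign* on each edge of a spanning tree of $\mathbf F$ made of links of study $i$;
- for each $V\in\mathbf F\setminus\mathbf C$, an *exit sign* on one directed edge from $V$ to a child in $\mathbf F$.

For $V\in\mathbf F$, let $\psi_V$ be the product of these signs over the edges at $V$. Each sign has two endpoints in $\mathbf F$, so $\prod_{V\in\mathbf F}\psi_V=1$. The mask assigns the following two factors to each variable.

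| Variable | Base factor | Active factor |
|---|---|---|
| $V\notin\mathbf F$ | $1$ | $1$ |
| $V\in\mathbf F\setminus\mathbf C$ | $1+\psi_V/2$ | $1+\psi_V/2$ |
| $V\in\mathbf C\setminus\{V_0\}$ | $1$ | $1+\psi_V/2$ |
| $V=V_0$ | $1$ | $\psi_V-2^{1-\lvert\mathbf F\rvert}$ |

Let $b_V$ be the product of the base factors of $V$ over all masks, and $h_V$ the product of its active factors. Different masks use different coordinates. Each nonconstant base factor contains an exit sign that is a coordinate of $V$. Hence $b_V$ is positive and has average one over the coordinates of $V$.

**Mechanisms.** Set

$$f_V=b_V+\varepsilon\,h_V\operatorname{Re}(\phi_Vg_V)\quad(V\in\mathbf Y^+),\qquad f_V=b_V\quad(V\notin\mathbf Y^+).$$

The second term averages to zero over a phase of $V$, so $f_V$ has average one. Choose $\varepsilon>0$ small enough that every $f_V$ is positive for both fillings. This defines $\mathcal M(T)$ and $\mathcal M(T')$. Apart from $\xi_V$, the coordinates of $V$ are phases and signs, whose number depends only on the instance.

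Writing the real part as half the sum of two conjugates splits $f_V$ into three terms. Label them by $\eta_V=0$ for $b_V$, by $\eta_V=1$ for the term with $\phi_Vg_V$, and by $\eta_V=-1$ for its conjugate. Put $\eta_V=0$ for a variable that is intervened on.

In a product of such terms, the phase on an edge between $V$ and $W$ has exponent $\pm(\eta_V-\eta_W)$. This lies between $-2$ and $2$, which gives the following rule.

> (∗) Averaging the phase on an edge removes exactly the terms in which its endpoints have different labels.

### B.2. The Models Agree on Every Study

Fix study $i$, and expand $\prod_{V\notin\mathbf Z_i}f_V$ according to the set $\mathbf A\subseteq\mathbf Y^+\setminus\mathbf Z_i$ of variables with nonzero label. The contribution of $\mathbf A$ is

$$\varepsilon^{|\mathbf A|}\ \mathbb E\Big[\prod_{V\in\mathbf A}h_V\prod_{V\notin\mathbf A\cup\mathbf Z_i}b_V\Big]\ \mathbb E\Big[\prod_{V\in\mathbf A}\operatorname{Re}(\phi_Vg_V)\Big].\tag{5}$$

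The averages are over the coordinates of the confounders and of $\mathbf H_i$. They separate because the first bracket involves only mask signs and the second involves none. The first average does not depend on the filling. There are three cases.

*Case 1: $\mathbf A$ is not a union of viable blocks.* The phase on every link is averaged. By (∗), the second average vanishes unless $\mathbf A$ is a union of blocks. These blocks avoid $\mathbf Z_i$, since $\mathbf A$ does. If one of them contains a hidden outcome $Y$, then $\omega_Y$ is averaged and has exponent $\pm1$. So the second average vanishes in this case.

*Case 2: $\mathbf A$ contains a viable block $\mathbf C$ that is not a chunk.* Consider the mask for study $i$ and $\mathbf C$. Its hedge $\mathbf F$ avoids $\mathbf Z_i$, and the base and active factors coincide on $\mathbf F\setminus\mathbf C$. The mask therefore contributes

$$\big(\psi_{V_0}-2^{1-|\mathbf F|}\big)\prod_{V\in\mathbf F\setminus\{V_0\}}\big(1+\psi_V/2\big)$$

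to the first bracket. All its tree signs lie on links, so they are averaged. A term survives only if it selects $\psi_V$ at every vertex of $\mathbf F$ or at none. The result is

$$2^{1-|\mathbf F|}\prod_{V\in\mathbf F}\psi_V-2^{1-|\mathbf F|}=0 .$$

So the first average in Eq. (5) vanishes.

*Case 3: $\mathbf A$ is a union of chunks.* By (∗), averaging the phases on links forces the labels to be constant on each chunk. The second bracket becomes

$$\prod_{\mathbf C\subseteq\mathbf A}2^{1-|\mathbf C|}\operatorname{Re}\Big(\phi_{\mathbf C}\prod_{V\in\mathbf C}g_V\Big),\qquad\phi_{\mathbf C}=\prod_{V\in\mathbf C}\phi_V .$$

Phases on edges inside $\mathbf C$ cancel in $\phi_{\mathbf C}$. Each remaining phase belongs to a recorded outcome or lies on an edge that is not a link, so it is recorded or set.

The guesses used by $\mathbf C$ lie inside $\mathbf C$. By Lemma 1, so do the hidden payloads that it uses. The remaining average therefore factors over the chunks. By Eq. (4), the factor of $\mathbf C$ is a fixed constant times $\operatorname{Re}(\phi_{\mathbf C}K_{i,\mathbf C}(T))$. This is the same for both fillings.

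Every contribution is thus the same in the two models, and they agree on $\mathbb P$.

### B.3. The Models Disagree on the Query

Intervene on $\mathbf X$ by setting its payloads to $\mathbf x$ and drawing its other coordinates uniformly. Let $\Lambda(T)$ be the resulting expectation in $\mathcal M(T)$ of

$$\mathbf 1[\xi_{\mathbf Y}=\mathbf y]\prod_{Y\in\mathbf Y}\omega_Y^{-1}.$$

This is a fixed linear combination of values of the query. It suffices to show that $\Lambda(T)\neq\Lambda(T')$.

The variables outside $\mathbf X\cup\mathbf Y^+$ sum out. Hence $\Lambda(T)$ is the uniform average of the displayed function times $\prod_{V\in\mathbf Y^+}f_V$, over all coordinates except the payloads of $\mathbf X$.

Averaging $\omega_Y$ forces $\eta_Y=1$. By (∗), the labels are constant on each connected component of $\mathcal G[\mathbf Y^+]$. Every component contains an outcome, so all labels equal one. By Eq. (4),

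$$\Lambda(T)=c\,(\varepsilon/2)^{|\mathbf Y^+|}\ \mathbb E\Big[\prod_{V\in\mathbf Y^+}h_V\Big]\ \Gamma(T),$$

where $c>0$ does not depend on $T$.

The remaining average factors over the masks. Consider a mask with block $\mathbf C$ and hedge $\mathbf F$. We have $\mathbf F\not\subseteq\mathbf Y^+$, because otherwise $\mathbf F$ would lie in the block $\mathbf C$. Thus every nonempty subset of $\mathbf F\cap\mathbf Y^+$ has a tree edge leaving it, and the corresponding product of the $\psi_V$ averages to zero. Only the product of the constant terms survives, and it equals $-2^{1-|\mathbf F|}\ne0$.

Therefore $\Lambda(T)$ is a fixed nonzero multiple of $\Gamma(T)$. Since the totals differ, so do the values of $\Lambda$. ∎

## Appendix C. Proofs for Section 4

We use the effective Nullstellensatz (Kollár, 1988) in the following form. Let $I$ be generated by polynomials over $\mathbb Q$ of degree at most $D\ge3$ in $N\geq2$ variables. If a polynomial $f$ over $\mathbb Q$ vanishes at all complex zeros of $I$, then $f^k\in I$ for some $k\le D^N$.

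We also use two facts about the spaces $\mathcal W_k$. Take a formal model with positive available distributions. Let $T^*=(Q[\mathbf S_j])_j$ and $q=\Gamma(T^*)$. Then $q=P_{\mathbf x}(\mathbf y)$ by Eq. (2), and $K_\alpha(T^*)=\kappa_\alpha$ by Lemma 1.

- **(F1)** Every $p\in\mathcal W_k$ satisfies $p(q)=0$. Indeed, every element of $\mathcal L_k$ vanishes at $T^*$.
- **(F2)** If there is a certificate of order $k$, then $(t-q)^k\in\mathcal W_k$. To see this, substitute $T'=T^*$ in Eq. (3).

Here spans are taken over $\mathbb C$. Gaussian elimination finds a basis whose coefficients lie in the field generated by the $\kappa_\alpha$. Given a certificate of order $k$, (F1) and (F2) show that the monic greatest common divisor of this basis is $(t-q)^j$ for some $1\le j\le k$.

**Proof of Theorem 1.**

*(a) ⇒ (b).* This is Lemma 2, since its models are admissible.

*(b) ⇒ (c).* The polynomials $K_\alpha(T)-K_\alpha(T')$ have degree at most $\ell$ in $2n$ variables. By (b), $\Gamma(T)-\Gamma(T')$ vanishes at their common complex zeros. The Nullstellensatz gives Eq. (3) with $k\le k^*$. Each generator is homogeneous in every piece. Keeping only the terms of degree $k$ in every piece gives a certificate.

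*(c) ⇒ (d).* Fix an order $k$ that has a certificate. Extract the $\kappa_\alpha$, compute a basis of $\mathcal W_k$, apply Euclid's algorithm, and read off $q$. By (F1) and (F2), this gives $P_{\mathbf x}(\mathbf y)$ in every formal model with positive available distributions.

For fixed state spaces, the computation uses a bounded number of arithmetic operations and tests for zero. It is therefore a finite decision tree. A node that evaluates $\varphi_1$ when $a\ne0$ and $\varphi_0$ when $a=0$ can be replaced by

$$(a/a)\,\varphi_1+(1-a/a)\,\varphi_0 .$$

Doing so at every node gives an arithmetic formula.

*(d) ⇒ (a).* Every admissible SCM gives a formal model with positive available distributions. ∎

**Proof of Theorem 2.** By (F1), the effect in any formal model with the input tables is a root of the greatest common divisor. If line 6 returns a value, that value is the only root. This proves soundness.

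If the query is identifiable, Theorem 1 gives a certificate of some order $k\le k^*$. By (F1) and (F2), line 6 succeeds no later than that iteration. This proves completeness.

At most $(k^*+1)^n=2^{\mathrm{poly}(n)}$ monomials occur, since $\ell\le n$. Extraction, Gaussian elimination and Euclid's algorithm each use polynomially many operations in the size of their inputs. The bound follows. ∎

**Proof of Corollary 1.** Necessity follows from Theorem 1(d). Sufficiency holds because admissible SCMs give formal models with positive available distributions. ∎

**Proof of Corollary 2.** By Theorem 1(d), the effect is a function of $\mathbb P$ whose value lies in the stated field.

For continuity, let $\mathcal B$ be the compact set of fillings with entries in $[0,1]$. It contains the filling of every SCM. By (b), $\Gamma$ is constant on the fibers of the continuous map $K=(K_\alpha)_\alpha$. Since $\mathcal B$ is compact, $\Gamma$ induces a continuous function on $K(\mathcal B)$. By Lemma 1, the $\kappa_\alpha$ depend continuously on positive $\mathbb P$. ∎

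**Proof of Proposition 1.** Let $\mathcal R$ be the quotient of $\mathbb Q[t_1,\dots,t_4,t'_1,\dots,t'_4]$ by the relations

$$\prod_{j\in J}t_j=\prod_{j\in J}t'_j,\qquad J\in\{12,\ 23,\ 123,\ 134\}.$$

Let $\delta=t_1t_2t_3t_4-t'_1t'_2t'_3t'_4$. We first show that $\delta\ne0$ in $\mathcal R$.

Describe a monomial of degree one in every piece by its set of primed indices. In this degree, the ideal is spanned by differences of monomials related by priming or unpriming a whole set $J$. The sets reachable from $\emptyset$ by such moves are

$$\emptyset,\quad12,\quad23,\quad123,\quad134,\quad1,\quad3 .$$

The linear functional equal to one on these monomials and zero on the others vanishes on the ideal in this degree. It takes the value one on $\delta$, so $\delta\ne0$.

Now work in $\mathcal R^{\otimes d}$. For the fixed $x,y$, let $T_j$ be diagonal, with $r$-th entry $t_j$ in the $r$-th tensor factor. Define $T'_j$ in the same way. Set the slices of $T_1,T'_1$ for other values of $X$, and those of $T_2,T'_2$ for other values of $Y$, to zero.

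The chunk tables agree, and the totals differ by $\delta_1+\dots+\delta_d$, where $\delta_r$ is $\delta$ in the $r$-th factor. A certificate of order $k$ would give $(\delta_1+\dots+\delta_d)^k=0$. For $k\le d$, the component of this power with degree four in each of the first $k$ factors is $k!\,\delta_1\cdots\delta_k$, which is nonzero. Hence $k>d$. ∎

## Appendix D. Proofs for Section 5

**Proof of Proposition 2.** Every parent of a member of $\mathbf D$ lies in $\mathbf D\cup\mathbf X\cup\mathbf W_1$. Every member of $\mathbf D$ has a directed path inside $\mathbf D$ to $\mathbf Y\cup\mathbf W_0$, obtained by stopping at the first member of $\mathbf Y\cup\mathbf W$. Thus $\mathbf D$ plays the role of $\mathbf Y^+$ for the query $P_{\mathbf x,\mathbf w_1}(\mathbf y,\mathbf w_0)$.

Among $\mathbf Y\cup\mathbf W$ and its ancestors, the only edges between $\mathbf D$ and its complement are directed edges leaving $\mathbf W$. By Eq. (2), $P_{\mathbf x}(\mathbf y,\mathbf w)$ is therefore $P_{\mathbf x,\mathbf w_1}(\mathbf y,\mathbf w_0)$ times a factor that does not involve $\mathbf y$. This proves the normalization formula and sufficiency.

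Conversely, suppose that $P_{\mathbf x,\mathbf w_1}(\mathbf y,\mathbf w_0)$ is not identifiable. By Theorem 1, condition (b) fails for it. Apply the construction of Appendix B to this query, with outcomes $\mathbf Y\cup\mathbf W_0$.

In the marginal distribution of $\mathbf W_0$, the phases on all undeleted edges in $\mathbf D$ are averaged. So is $\omega_Y$ for each $Y\in\mathbf Y$, which forces $\eta_Y=0$. By (∗) and the definition of $\mathbf D$, all labels are zero. Hence this marginal does not depend on the filling.

The two models have the same positive normalizing constants and different joint distributions. Their conditional effects therefore differ. ∎

**Proof of Proposition 3.** If $\mathbf C$ avoids $\boldsymbol\Delta_i$, then $Q[\mathbf C]$ is the same in the source and the target. Lemma 1 thus extracts the chunk tables of the target. The arguments in Appendix C then lead from (b) to (c), and from (c) to a formula, which implies transportability.

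If (b) fails, use the models of Appendix B as the targets. In the domain of study $i$, replace $f_V$ by $b_V$ for $V\in\boldsymbol\Delta_i$. Only sets $\mathbf A$ that avoid $\boldsymbol\Delta_i$ now occur in Eq. (5). The three cases of Appendix B.2 apply with the modified notion of viability, and Appendix B.3 is unchanged. ∎

**Proof of Proposition 4.** In this graph $P_x(y)=P(y\mid x)$, and

$$P(x,y\mid s,s')\propto P(x,y)\,P(s\mid x)\,P(s'\mid y).$$

If two positive models $P$ and $\tilde P$ share the inputs, then $\log P(x,y)-\log\tilde P(x,y)$ is a function of $x$ plus a function of $y$. Their margins agree, so

$$\sum_{x,y}\big(P(x,y)-\tilde P(x,y)\big)\big(\log P(x,y)-\log\tilde P(x,y)\big)=0 .$$

Each term is nonnegative and vanishes only when $P(x,y)=\tilde P(x,y)$. This proves identifiability.

For the second claim, let $f(t)=t^5-5t^3+4t-1$. It is irreducible modulo 2. Modulo 11, its irreducible factors are $t-5$, $t+3$ and $t^3+2t^2+3t+3$. By Dedekind's theorem, its Galois group contains a 5-cycle and a 3-cycle, and hence contains $A_5$. So its root $\theta\in(2,3)$ is not expressible by radicals.

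At the points $(a_1,\dots,a_5)=(-2,-\tfrac32,0,\tfrac12,1)$, the signs of $f$ are $-,+,-,+,-$. Consequently, the partial fraction expansion

$$\frac{f(t)}{\prod_j(t-a_j)}=1-\sum_j\frac{w_j}{t-a_j}$$

has positive rational coefficients $w_j$. Setting $t=\theta$ gives $\sum_jw_j/(\theta-a_j)=1$. Put $\lambda=\sum_jw_j/(2-a_j)$. For $X\in\{0,1\}$ and $Y\in\{1,\dots,5\}$, define

$$P(0,j)=\frac{w_j}{\lambda(\theta-a_j)},\qquad P(1,j)=\frac{\theta-2}{2-a_j}\,P(0,j).$$

This is a positive distribution with rational margins $P(Y=j)=w_j/(\lambda(2-a_j))$ and $P(X=0)=1/\lambda$. It has the form $P(x,y)=R(x,y)\,u(x)\,v(y)$, where $R$ is rational and $u,v$ are positive.

Give $S$ the states of $X$, and $S'$ the states of $Y$. Let $r(s,x)=\mathbf 1[s=x]+\rho$ for a small rational $\rho>0$. The linear system $\sum_s\gamma_s\,r(s,x)=u(x)$ has a positive solution $\gamma$, because its solution tends to $u$ as $\rho\to0$. Set $P(s\mid x)=\gamma_s\,r(s,x)/u(x)$, and define $P(s'\mid y)$ from $v$ in the same way. Then

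$$P(x,y\mid s,s')\propto R(x,y)\,r(s,x)\,r(s',y),$$

so every input entry is rational. The effect is $P_{X=0}(Y=j)=w_j/(\theta-a_j)$. It generates the field $\mathbb Q(\theta)$ and is therefore not expressible by radicals. ∎
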